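\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Gradient Guidance without Fine-Tuning:\\ Global Optimality on Rounded Supports and Traps at Acute Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient guidance steers a pre-trained diffusion model by differentiating an objective through the denoiser. Its existing convergence theory assumes a linear score, controls only the mean of the samples, and reaches the global optimum only with fine-tuning. We study a single guided pass with a frozen, exact, nonlinear score, and show that the outcome depends on the shape of the data support. Suppose the data have a regular density on a union of balls of radius $r$, which may be non-convex and disconnected. Then guidance generates a near-global maximizer of any linear objective, at a strength polynomial in the latent dimension, $1/r$, the inverse accuracy and the \emph{logarithm} of the rarity of the best mode. For a concave objective, strong guidance solves the relaxation to the convex hull of the support. Corners can destroy these guarantees. On a simple polytope, guidance solves all generic linear programs for all positive Lipschitz densities if and only if no dihedral angle is acute. On a uniform triangle it can converge to a vertex that nearly half of the unguided samples outperform, and on three atoms every nonnegative guidance schedule can fail.
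\end{abstract}

\section{Introduction}

Diffusion models \cite{song} are often used to search for designs that resemble the training data and score well under a given objective. A standard training-free method predicts the clean sample from the noisy one, evaluates the objective at this prediction, and adds the resulting gradient to the score \cite{dps,bansal}. The user then raises the guidance strength to obtain better samples.

Guo, Yuan, Yang, Chen and Wang \cite{guo} proposed to analyze this method as an optimization algorithm. For linear scores, they proved that the mean of the generated samples converges to an optimum regularized by the data, and that iterative fine-tuning removes the regularization. They interpreted the gap as a limit on what guidance can do with a frozen model.

\paragraph{Problem and Challenges.} A linear score describes a Gaussian, which has one mode and no boundary. It leaves out the main difficulty of generative optimization: the best design may lie in a rare mode, far from the others. We therefore return to two questions of \cite{guo} with the true score of the data. \textit{(i)} When does guidance alone generate globally optimal samples? \textit{(ii)} What limits a frozen model?

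The guidance vector is the objective gradient multiplied by a posterior covariance. Strong guidance concentrates the posterior and so weakens its own signal. We must determine whether the sampler finds the right direction before this signal dies out.

\paragraph{Scope and Contribution.} We analyze the unmodified guided backward SDE with exact scores.

\noindent$\bullet$ \textbf{Global optimality on multimodal data.} On any rounded support (Assumption~\ref{as:round}), one pass at polynomial strength returns a valid sample that nearly maximizes a linear objective, with high probability (Theorem~\ref{thm:lin}). The best mode may have exponentially small mass.

\noindent$\bullet$ \textbf{The problem that strong guidance solves.} For a concave objective on such data, the denoised output converges to the maximizers over the convex hull of the support. On a convex support, the final sample is asymptotically optimal (Theorem~\ref{thm:conc}).

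\noindent$\bullet$ \textbf{An exact criterion at corners.} On simple polytopes, acute dihedral angles are precisely the obstruction to linear optimization (Theorem~\ref{thm:poly}). In particular, log-concave data and a linear objective do not suffice.

\noindent$\bullet$ \textbf{A limit that tuning cannot remove.} On a three-point distribution, no nonnegative schedule, even an adaptive one, finds the optimum with more than a small probability (Theorem~\ref{thm:atoms}).

\section{Related Works}

\paragraph{Optimization with Diffusion Models.} Several works go beyond the linear scores of \cite{guo} by changing the algorithm. Kharitenko et al.\ \cite{khar} build Riemannian methods from the denoiser and prove stationarity on manifolds. Zhang et al.\ \cite{zhang} place a gradient step inside the denoiser. They obtain global convergence for strongly convex minimization on convex sets, including sets with corners, and stationarity on manifolds. Zhou et al.\ \cite{zhou} prove stationarity for penalized ascent on a noise-unconditioned landscape. Moitra et al.\ \cite{moitra} show that a score oracle suffices to sample linear tilts efficiently. Thus linear objectives are known to be tractable by other means. Our question is whether the guidance rule in common use optimizes them.

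\paragraph{Theory of Guidance.} Jiao et al.\ \cite{jiao} prove that guidance improves an expected reward for general data; the identity \eqref{eq:ito} below is of this kind. Porteous et al.\ \cite{port} express the bias of diffusion posterior sampling by a Feynman--Kac formula. Dandapanthula and Boffi \cite{dand} show that a related particle estimator can fail to select the better mode of a Gaussian mixture under a step reward. For class-conditional guidance, \cite{chid} studies large strengths in simple mixtures and \cite{cao} studies support preservation. To our knowledge, no earlier result gives global optimality of standard gradient guidance on general non-convex supports, or a criterion for its failure on convex ones.

\paragraph{Softmax Policy Gradient.} At high noise, strong guidance for a linear objective follows the policy gradient flow of a log-linear bandit whose actions are the data points. With finitely many actions, that method can fail even for linear rewards, and the positive results in \cite{mei,lin} need conditions on inner products of the features. Theorem~\ref{thm:atoms} uses the obtuse three-point geometry identified in \cite{lin}, and adds the diffusion noise, all noise levels and adaptive schedules. Continuous actions are treated in \cite{css} with entropy regularization, which is absent here.

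\section{Preliminaries: Diffusion Models and Gradient Guidance}

Let the data have law $\mu$ with compact support $S\subset\R^d$, and let $K$ be the convex hull of $S$. The objective $f$ is $C^\infty$, and $f^*=\max_K f$. For linear $f$, this is also the maximum over $S$.

\paragraph{Forward Process and Guidance.} The Ornstein--Uhlenbeck forward process satisfies $X_\tau\mid X_0\sim\mathcal N(\alpha X_0,(1-\alpha^2)I)$ with $\alpha=e^{-\tau/2}$. Gradient guidance adds
\[
\texttt{G}(x,\tau)=\kappa\,\nabla_x f\big(\E[X_0\mid X_\tau=x]\big)
\]
to the score in the backward SDE. The choice $\kappa\equiv\beta$ is diffusion posterior sampling \cite{dps} at constant strength $\beta$. For $f(x)=g\cdot x$, the look-ahead loss guidance of \cite{guo}, with weight $\beta$ and target value $y_{\rm tar}$, is the choice
\begin{equation}\label{eq:look}
\kappa=2\beta\big(y_{\rm tar}-g\cdot\E[X_0\mid X_\tau=x]\big).
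\end{equation}

\paragraph{Backward Process.} We use the coordinates of stochastic localization \cite{eldan,mont}: the signal-to-noise ratio $t=\alpha^2/(1-\alpha^2)$ and the state $y=\alpha x/(1-\alpha^2)$. The posterior of the clean sample is
\[
\mu_{t,y}(dx)\propto e^{y\cdot x-t|x|^2/2}\mu(dx).
\]
Its mean $m(t,y)$ is the denoiser, and its covariance is $\Sigma(t,y)=\nabla_y m(t,y)$. All derivatives of $m$ are cumulants of bounded variables and are therefore bounded. Using Tweedie's formula and $|dt/d\tau|=\alpha^2/(1-\alpha^2)^2$, the guided backward SDE becomes
\begin{equation}\label{eq:sde}
dY_t=(m_t+\kappa_tu_t)\,dt+dB_t,\qquad Y_0=0,\qquad u_t=\Sigma_t\nabla f(m_t),
\end{equation}
where $m_t=m(t,Y_t)$ and $\Sigma_t=\Sigma(t,Y_t)$. Starting at $t=0$ corresponds to an infinite forward horizon, as in \cite{guo}. The normalizer of $\mu_{t,y}$ solves the backward heat equation, so It\^o's formula gives
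\begin{equation}\label{eq:ito}
dm_t=\Sigma_t(\kappa_tu_t\,dt+dB_t),\qquad
df(m_t)=\kappa_t|u_t|^2dt+u_t\cdot dB_t+\tfrac12\tr\big(\nabla^2f(m_t)\Sigma_t^2\big)dt .
\end{equation}

\paragraph{Generated Samples.} A sampler stopped at a finite ratio $T$ returns $m_T$. Run to zero noise, it returns $X_\infty=\lim_{t\to\infty}Y_t/t$. Without guidance, $Y$ has the law of $(tX+B_t)_{t\ge0}$ with $X\sim\mu$ independent of $B$. By Girsanov's theorem, the guided path law has relative entropy at most $\frac12\E\int_0^\infty|\kappa_tu_t|^2dt$ with respect to this law. Hence
\begin{equation}\label{eq:energy}
\E\int_0^\infty|\kappa_tu_t|^2dt<\infty\quad\Longrightarrow\quad X_\infty=\lim_{t\to\infty}m_t\in S\ \text{ almost surely}.
\end{equation}

\paragraph{Notations.} We write $\Ball$ for the closed unit ball, $\hat z=z/|z|$, and $h(z)=\max_{x\in K}z\cdot x$. Positive constants $c,C$ may change between lines. They are universal except in Appendix~\ref{app:corner}. We use the Brascamp--Lieb inequality \cite{bl} in the following form: if $\mu$ is log-concave, then $\Sigma(t,y)\preceq I/t$.

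\section{A Primer on Strong Guidance}\label{sec:primer}

\subsection{Data with Rounded Support}

\begin{assumption}[Rounded Data]\label{as:round}
The support is $S=S_0+r\Ball\subset\Ball$ for a compact set $S_0$ and a radius $r\in(0,1]$. The law $\mu$ has a positive density $\rho$ on $S$, with $\rho(x)\le2\rho(x')$ whenever $x,x'\in S$ and $|x-x'|\le r$. Moreover, $\mu(x_0+r\Ball)\ge p>0$ for every $x_0\in S_0$.
\end{assumption}

The set $S_0$ is arbitrary: it may be a manifold, a fractal or a collection of distant clusters. After scaling, every positive continuous density on a finite union of compact $C^{1,1}$ domains satisfies the assumption for some $r$ and $p$.

If the data lie in a linear subspace, as in \cite{guo}, we impose the assumption inside that subspace. The posterior depends only on the projection of $Y_t$ to the subspace, and the orthogonal part of $Y_t/t$ tends to zero. Thus $d$ is the latent dimension throughout.

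\subsection{Rounding Makes the Denoiser Jacobian Anisotropic}

Let $\ell(s)=7+\log(1/p)+d\log(1+s)$.

\begin{lemma}[Radial and Tangential Variance]\label{lem:cov}
Let Assumption~\ref{as:round} hold, let $z\in\R^d$, and put $N=|z|+d/r$. For $X\sim\mu_{0,z}$ and every $w\in\R^d$,
\[
\E\big(h(z)-z\cdot X\big)^2\le\ell(|z|)^2,\qquad
\Var(w\cdot X)\ge c\max\Big\{\frac{|w|^2}{N^2},\ \frac{r|w_\perp|^2}{N}\Big\},
\]
where $w_\perp$ is the component of $w$ orthogonal to $z$.
\end{lemma}

For large $z$, the variance along $z$ is of order $|z|^{-2}$ up to logarithms. Across $z$ it is at least of order $r|z|^{-1}$. Guidance therefore rotates the state much faster than it lengthens it. At a corner both variances are of order $|z|^{-2}$, and this advantage disappears.

\subsection{Progress Made at High Noise Is Retained}

The next two lemmas do not need Assumption~\ref{as:round}. They reduce optimality of the output to showing that $f(m_t)$ is nearly optimal at some moment.

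\begin{lemma}[Retention for Linear Objectives]\label{lem:ratchet}
Let $f$ be linear, and let $\kappa$ be adapted and bounded with $\kappa_t\ge\beta>0$. Then $X_\infty\in S$ almost surely. For every stopping time $\sigma$ and $a>0$,
\[
\PP\big(\sigma<\infty,\ f(X_\infty)\le f(m_\sigma)-a\big)\le e^{-2\beta a}.
\]
\end{lemma}

\begin{lemma}[Retention for Smooth Objectives]\label{lem:free}
Let $S\subset\Ball$, let $|\nabla f|\le1$ and $\|\nabla^2f\|\le1$ on $K$, and let $\kappa\equiv\beta\ge1$. For $T\ge1$, $s\in[0,T]$ and $y\in\R^d$,
\[
\E[f(m_T)\mid Y_s=y]\ge f(m(s,y))-\frac{CT}{\beta^{1/4}}-\frac{Cd\log(2\beta T)}{\beta}.
\]
\end{lemma}

All three lemmas are proved in Appendix~\ref{app:primer}.

\section{Guidance Alone Finds Global Optima on Rounded Supports}\label{sec:round}

For an accuracy $\eps\in(0,1/2]$, define
\[
L=\log\frac1p+d\log\frac{2d}{r\eps}.
\]

\subsection{Polynomial Strength Suffices for Linear Objectives}

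\begin{theorem}[Global Optimality of a Single Guided Sample]\label{thm:lin}
Let Assumption~\ref{as:round} hold, let $f(x)=g\cdot x$ with $|g|=1$, and let $\delta\in(0,1)$. Suppose $\kappa$ is adapted and bounded, with
\[
\kappa_t\ge\beta\ge C\,\frac{L^6}{r^3\eps^6}\Big(d+\log\frac2\delta\Big).
\]
Then $X_\infty\in S$ almost surely, and $f(X_\infty)\ge\max_Sf-\eps$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Proof Sketch.} Let $Z_t=\int_0^t\kappa_su_s\,ds$ be the displacement caused by guidance. The quantity $|Z_t|-g\cdot Z_t$ measures its misalignment with $g$. By Lemma~\ref{lem:cov}, this quantity decreases whenever it exceeds $C\ell^2/r$. So $Z_t$ moves outward inside a paraboloid around the ray spanned by $g$, and its direction approaches $g$. The posterior then concentrates near the maximizers of $f$, and Lemma~\ref{lem:ratchet} applies. The full proof is in Appendix~\ref{app:lin}.

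\paragraph{Remarks.} \textbf{(1)} The theorem covers constant strength and the look-ahead loss \eqref{eq:look} with any $y_{\rm tar}\ge2$. \textbf{(2)} The dependence on $p$ is polylogarithmic. Selecting the best of many unguided samples can require on the order of $1/p$ draws. \textbf{(3)} A polynomial dependence on $1/r$ is necessary, by Theorem~\ref{thm:poly}(c). We do not claim that the exponents are optimal.

\subsection{Strong Guidance Solves the Convex Relaxation}

Call $x\in K$ \emph{stationary} if $\nabla f(x)\cdot(x'-x)\le0$ for all $x'\in K$. The bounds on $f$ below are a normalization, since rescaling $f$ rescales $\beta$.

\begin{theorem}[Convergence to the Maximum over the Convex Hull]\label{thm:conc}
Let Assumption~\ref{as:round} hold, let $|\nabla f|\le1$ and $\|\nabla^2f\|\le1$ on $K$, and let $\kappa\equiv\beta$ and $T\ge1$.
\begin{enumerate}
\item[(a)] If $f$ is concave and $\beta\ge(TL)^C\eps^{-C/r}$, then $\E f(m_T)\ge f^*-\eps$.
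\item[(b)] If $f$ is concave, $S$ is convex and $\beta\ge L^C\eps^{-C/r}$, then $X_\infty\in S$ almost surely and $\E f(X_\infty)\ge\max_Sf-\eps$.
\item[(c)] Without concavity, $\liminf_{\beta\to\infty}\E f(m_T)\ge\min\{f(x):x\in K\text{ is stationary}\}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.} The gradient now changes along the path, so there is no fixed paraboloid. We show instead that, away from stationary points, any increase of $\log|Z_t|$ forces a proportional increase of the objective. Since $f$ is bounded, $Z_t$ stays bounded, and the guidance signal cannot vanish prematurely. Lemma~\ref{lem:free} completes the argument; see Appendix~\ref{app:conc}.

\paragraph{Remarks.} \textbf{(1)} By (a), the distance from $m_T$ to $\arg\max_Kf$ tends to zero in probability as $\beta\to\infty$. If these maximizers lie in $S$, guidance solves the original non-convex problem. If none does, strong guidance with a fixed terminal noise level leaves the data support. Reward over-optimization therefore occurs even with exact scores. \textbf{(2)} The results are consistent with the theorems of \cite{guo}, which concern a Gaussian model and a particular tuning. They show that the regularization found there is not a general limit of frozen models.

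\section{Acute Corners Trap Gradient-Guided Diffusion}\label{sec:corner}

\subsection{An Exact Criterion for Simple Polytopes}

A full-dimensional polytope in $\R^d$, $d\ge2$, is \emph{simple} if every vertex lies on exactly $d$ facets. Two intersecting facets with unit outer normals $n,n'$ form an \emph{acute} dihedral angle if $n\cdot n'<0$. A linear objective is \emph{generic} if it is not constant on any edge.

\begin{theorem}[Acute Angles Are the Only Obstruction]\label{thm:poly}
Let $S=P$ be a simple polytope, $f(x)=g\cdot x$ and $\kappa\equiv\beta$. All limits are in probability as $\beta\to\infty$.
\begin{enumerate}
\item[(a)] If $P$ has no acute dihedral angle, then $X_\infty\to\arg\max_Pf$ for every positive Lipschitz density on $P$ and every generic $g$.
\item[(b)] If $P$ has an acute dihedral angle, there are a density proportional to $e^{y_0\cdot x}$ on $P$ and a nonempty open set of $g$ for which $X_\infty$ converges to a suboptimal vertex.
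\item[(c)] Let $\gamma\in(0,1)$ and $0<\eta\le c\gamma$. Let $\mu$ be uniform on the triangle $P$ with vertices $(0,0)$ and $(1,\pm\eta)$, and let $f(x)=x_2/\eta-\gamma x_1$. Then $X_\infty\to(0,0)$. This remains true if $\mu$ is uniform on $P+r_\beta\Ball$ with $r_\beta\le1/\beta$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.} \textbf{(1)} Boxes and regular polygons with at least four sides fall under (a). Every simplex falls under (b). \textbf{(2)} In (c), the limiting reward is $0$ and the optimum is $1-\gamma$. An unguided sample has positive reward with probability $(1-\gamma)/2$. \textbf{(3)} The limiting vertex is not even a local maximum of $f$. Guidance moves the state away from the descending edges, and at an acute corner this motion also suppresses an ascending edge.

\subsection{No Schedule Repairs Guidance on Three Atoms}

\begin{theorem}[Failure of Every Nonnegative Schedule]\label{thm:atoms}
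Let $f(x)=x_2$ and $0<p<19^{-2}$. Let $\mu$ give masses $1-\sqrt p-p$, $\sqrt p$ and $p$ to $x^0=(0,0)$, $x^-=(2,-1)$ and $x^+=(4,1)$, respectively. Then $f^*=1$, but for every adapted, locally integrable $\kappa_t\ge0$,
\[
\PP\Big(\sup_{t\ge0}f(m_t)>0\Big)\le19\sqrt p .
\]
\end{theorem}

The same bound holds for the product of $\mu$ with the uniform law on a sphere, since the posterior factorizes. So lying on a smooth (here disconnected) manifold is no substitute for Assumption~\ref{as:round}. In contrast, if each atom is replaced by a small uniform disk, Theorem~\ref{thm:lin} applies after scaling. Proofs for this section are in Appendix~\ref{app:corner}.

\section{Conclusion}

With a frozen exact score, strong gradient guidance maximizes concave objectives over the convex hull of any rounded support. On simple polytopes, it can fail for generic linear objectives exactly when there is an acute angle. Our results concern the continuous-time sampler. Reaching a rare mode requires the score at inputs that are rare in training, so an average score error bound would not by itself transfer the guarantees to a learned model. We also leave open whether the factor $\eps^{-C/r}$ in Theorem~\ref{thm:conc} can be made polynomial in $1/r$.

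\appendix

\section{Additional Materials for Section~\ref{sec:primer}}\label{app:primer}

\subsection{Proof of Lemma~\ref{lem:cov}}

\paragraph{Radial bound.} This is a non-convex analogue of the variance bound for the entropic barrier \cite{be}. Assume $z\ne0$ and let $D(x)=h(z)-z\cdot x\ge0$. Choose $x_0\in S_0$ maximizing $z\cdot x_0$, so that $h(z)=z\cdot x_0+r|z|$. Put $s=r/(1+r|z|)$. The ball of radius $s$ centered at $x_0+(r-s)\hat z$ lies in $x_0+r\Ball$. It has mass at least $\frac14(s/r)^dp$, and $D\le2$ on it. Hence $\int e^{-D}d\mu\ge e^{3-\ell(|z|)}$, and
\[
\mu_{0,z}(D>a)\le e^{\ell(|z|)-3-a}.
\]
So $D$ is stochastically dominated by $\ell(|z|)-3$ plus a standard exponential variable. Its $L^2$ norm is at most $\ell(|z|)$.

\paragraph{Mass away from the boundary.} Let $b=1/(2N)$, $\lambda=1-b/r$ and $S'=S_0+(r-b)\Ball$. Since $b\le r/(2d)$, we have $\lambda^d\ge1/2$. We use the contraction behind Kneser's inequality for parallel sets \cite{kneser}. Let $\pi(x)$ be a Borel choice of nearest point to $x$ in $S_0$. Adding the two nearest-point inequalities gives $(\pi(x)-\pi(x'))\cdot(x-x')\ge0$. Therefore $\Phi(x)=\lambda x+(1-\lambda)\pi(x)$ satisfies, on $S$,
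\[
\Phi(S)\subset S',\qquad|\Phi(x)-x|\le b,\qquad|\Phi(x)-\Phi(x')|\ge\lambda|x-x'|.
\]
The image under $\Phi$ of Lebesgue measure on $S$ is thus at most twice Lebesgue measure on $S'$. The density $q$ of $\mu_{0,z}$ satisfies $q\le2e^{1/2}\,q\circ\Phi\le4\,q\circ\Phi$. Integrating over $S$ gives $\mu_{0,z}(S')\ge1/8$.

\paragraph{Variance along chords.} Fix a unit vector $v$ and put $a=\min\{\sqrt{r/N},\,1/|z\cdot v|\}\le r$. Every $x\in S'$ has depth at least $b$ in a ball of radius $r$ contained in $S$. The chord of this ball through $x$ in direction $v$ has length at least $2\sqrt{rb}\ge a$. On a subsegment of length $a$ containing $x$, we have $q\ge q(x)/(2e)\ge q(x)/6$.

It follows that the conditional density of $X$ on any line parallel to $v$ is at most $6/a$ at points of $S'$. If $w\cdot v\ne0$, then
\[
\PP\big(X\in S',\ |w\cdot(X-\E X)|\le a|w\cdot v|/192\big)\le1/16 .
\]
Since $\PP(X\in S')\ge1/8$, we get $\Var(w\cdot X)\ge ca^2(w\cdot v)^2$. Taking $v$ parallel to $w$ and using $a\ge1/N$ gives the first lower bound. Taking $v$ parallel to $w_\perp$ gives the second. \qed

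\subsection{Proof of Lemma~\ref{lem:ratchet}}

By \eqref{eq:ito}, $\beta\,\E\int_0^\infty|u_t|^2dt\le\max_Kf-\min_Kf$. As $\kappa$ is bounded, \eqref{eq:energy} applies. The bounded process $e^{-2\beta f(m_t)}$ has drift $2\beta(\beta-\kappa_t)|u_t|^2e^{-2\beta f(m_t)}\le0$, so it is a supermartingale. Optional stopping and Markov's inequality give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:free}}

We use the dissipation of free energy for Fokker--Planck equations (see \cite{jko}). Start the process at $Y_s=y$ and put $F(t,\cdot)=f(m(t,\cdot))$, so that $\nabla F=u$. Since $\tr\Sigma\le1$, we have $|u|\le1$, and the last drift term in \eqref{eq:ito} has absolute value at most $1/2$. Thus
\begin{equation}\label{eq:budget}
\beta\,\E\int_s^T|u_t|^2dt\le2+T/2\le3T .
\end{equation}
Also, $\E f(m_t)$ decreases by at most $\beta^{-2}$ before time $s'=s+\beta^{-2}$. We may therefore assume $s'<T$.

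The drift $m+\beta u$ is smooth and bounded, with bounded derivatives of all orders. For $t>s$, the variable $Y_t$ consequently has a smooth density $q_t$, with two-sided Gaussian bounds and Gaussian decay of its derivatives. This justifies the integrations by parts below. For the entropy $H(t)=-\int q_t\log q_t$, we have
\begin{align*}
H'(t)&=\tfrac12\E|\nabla\log q_t|^2+\E\tr\Sigma_t+\beta\,\E\dv u,\\
\tfrac{d}{dt}\E F&=\E\big[J+\beta|u|^2+\tfrac12\dv u\big],\qquad J:=\partial_tF+m\cdot\nabla F .
\end{align*}
Using $\E\dv u=-\E[u\cdot\nabla\log q_t]$, we obtain
\begin{equation}\label{eq:fe}
\frac{d}{dt}\Big(\E F+\frac{H}{2\beta}\Big)=\E J+\beta\,\E\Big|u-\frac{\nabla\log q_t}{2\beta}\Big|^2+\frac{\E\tr\Sigma_t}{2\beta}\ge\E J .
\end{equation}
With $g=\nabla f(m)$, differentiating the posterior gives $J=-\frac12\Cov(g\cdot X,|X-m|^2)$. Since $|X-m|^2\in[0,4]$, we have $|J|\le(g^\top\Sigma g)^{1/2}\le|u|^{1/2}$. H\"older's inequality and \eqref{eq:budget} give $\E\int_s^T|J|\,dt\le CT\beta^{-1/4}$.

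It remains to bound the entropy. The drift has norm at most $2\beta$. By Girsanov's theorem, the relative entropy of $q_{s'}$ with respect to $\mathcal N(y,\beta^{-2}I)$ is at most $2$, so $H(s')\ge-2-d\log\beta$. Moreover, $\E|Y_T-y|^2\le8\beta^2T^2+2dT$, so $H(T)\le Cd\log(2\beta T)$. Integrating \eqref{eq:fe} over $[s',T]$ proves the lemma. \qed

\section{Additional Materials for Section~\ref{sec:round}}

\subsection{Estimates along the Guided Path}

Let $Z_t=\int_0^t\kappa_su_s\,ds$. For $t_0\le1/2$, define the event
\[
\mathcal A(t_0)=\Big\{\sup_{t\le t_0}|B_t|\le1/2\Big\}.
\]
Doob's inequality, applied to $e^{|B_t|^2/(4t_0)}$ and to $|B_t|^2$, gives
\begin{equation}\label{eq:doob}
\PP(\mathcal A(t_0)^c)\le\min\big\{2^{d/2}e^{-1/(16t_0)},\ 4dt_0\big\}.
\end{equation}
On $\mathcal A(t_0)$, for $t\le t_0$, we have $|Y_t-Z_t|\le1$. The density of $\mu_{t,Y_t}$ with respect to $\mu_{0,Z_t}$ then lies in $[e^{-3},e^3]$. Variances and expectations of nonnegative functions under these two laws are comparable by the same factors. With $Z=Z_t$ and $N=|Z|+d/r$, Lemma~\ref{lem:cov} yields
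\begin{gather}
Z^\top\Sigma_tZ\le C\ell(|Z|)^2,\qquad h(Z)-Z\cdot m_t\le C\ell(|Z|),\label{eq:E1}\\
w^\top\Sigma_tw\ge c\max\big\{|w|^2/N^2,\ r|w_\perp|^2/N\big\}.\label{eq:E2}
\end{gather}
For $j=1,2$, set $R_j=C_1L^2/(r\eps^{2j})$ with $C_1\ge7$. Since $L\ge d$, we have $R_j\ge7d/r$. The inequality $d\log L\le d\log d+L$ gives $\ell(R_j)\le CL\log C_1$. Also, $\ell(s)/\sqrt s$ decreases for $s\ge7$. For any prescribed universal $c_1>0$, we can thus choose $C_1$ so that
\begin{equation}\label{eq:R}
\ell(s)\le c_1\eps^j\sqrt{rs}\qquad\text{for all }s\ge R_j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Take $t_0=c/(d+\log(2/\delta))$, so that $\PP(\mathcal A(t_0))\ge1-\delta/2$ by \eqref{eq:doob}. We work on this event, at times $t\le t_0$ up to the first time that $|Z|=R_1$. Write $\ell=\ell(R_1)\ge d$ and $v=g^\top\Sigma_tg$. Since $\dot Z=\kappa_t\Sigma_tg$, \eqref{eq:E2} gives
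\[
g\cdot\dot Z=\kappa_tv\ge c\beta/R_1^2 .
\]
Hence $g\cdot Z\ge0$. The hypothesis gives $\beta t_0\ge CR_1^3$, so $|Z|$ reaches $R_1$ before time $t_0$.

Let $\psi=|Z|-g\cdot Z$, and suppose that $\psi\ge C_2\ell^2/r$ with $C_2\ge1$. Then $|Z|\ge\psi\ge d/r$, so $N\le2|Z|$. Since $g\cdot\hat Z\in[0,1]$,
\[
|g_\perp|^2\ge1-g\cdot\hat Z=\psi/|Z| .
\]
By \eqref{eq:E2}, $v\ge cr\psi/|Z|^2\ge cC_2\ell^2/|Z|^2$. The Cauchy--Schwarz inequality and \eqref{eq:E1} now give
\[
\dot\psi=\kappa_t\big(\hat Z^\top\Sigma_tg-v\big)\le\kappa_t\sqrt v\,\big(C\ell/|Z|-\sqrt v\big)<0
\]
for a large universal $C_2$. As $\psi$ starts at zero, it stays at most $C_2\ell^2/r$.

The function $w\mapsto h(w)-w\cdot m_t$ is $2$-Lipschitz, and $|g-\hat Z|^2=2\psi/|Z|$. When $|Z|=R_1$, we therefore have
\[
f^*-f(m_t)\le\frac{C\ell}{R_1}+2|g-\hat Z|\le\frac{C\ell}{\sqrt{rR_1}}\le\frac\eps2,
\]
by \eqref{eq:E1} and \eqref{eq:R} with $c_1$ small. Apply Lemma~\ref{lem:ratchet} at the first time that $f(m_t)\ge f^*-\eps/2$, with $a=\eps/2$. The total failure probability is at most $\delta/2+e^{-\beta\eps}\le\delta$. \qed

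\subsection{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

Let $G(x)=\max_{x'\in K}\nabla f(x)\cdot(x'-x)$. This continuous function vanishes exactly at the stationary points, and $G\le2|\nabla f|$.

\begin{lemma}[Radial Growth Forces Progress]\label{lem:rad}
On $\mathcal A(t_0)$, suppose that $t\le t_0$, $|Z|\ge R_2$ and $G(m_t)\ge\Delta\ge\eps$. Then
\[
\hat Z\cdot u_t\le\frac{C|Z|}{r\Delta}\,|u_t|^2 .
\]
\end{lemma}

\begin{proof}
Write $g=\nabla f(m_t)=g_n\hat Z+g_\perp$, $u=u_t$, $u_n=\hat Z\cdot u$ and $v=g\cdot u$. We may assume $u_n>0$. Since $N\le2|Z|$, \eqref{eq:E2} gives $v\ge cr|g_\perp|^2/|Z|$.

Suppose first that $g_n\le-\Delta/4$. Then
\[
|g_\perp||u|\ge g_\perp\cdot u=v+|g_n|u_n\ge\frac{cr|g_\perp|^2}{|Z|}+\frac{\Delta u_n}{4}\ge|g_\perp|\Big(\frac{cr\Delta u_n}{|Z|}\Big)^{1/2}.
\]
Since $v+|g_n|u_n>0$, we have $g_\perp\ne0$. Dividing by $|g_\perp|$ and squaring proves the claim.

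Now suppose that $g_n>-\Delta/4$. For $x\in K$, \eqref{eq:E1} and \eqref{eq:R} give $-2\le\hat Z\cdot(x-m_t)\le\eps/2$. Thus $g_n\hat Z\cdot(x-m_t)\le\Delta/2$, and $\Delta\le G(m_t)\le\Delta/2+2|g_\perp|$. It follows that $|u|\ge v\ge cr\Delta^2/|Z|$. By Cauchy--Schwarz and \eqref{eq:E1},
\[
u_n\le\frac{C\ell(|Z|)\sqrt v}{|Z|}\le\frac{C\ell(|Z|)\,|u|^2}{|Z|\,v^{3/2}}\le\frac{C\ell(|Z|)}{\Delta^2\sqrt{r|Z|}}\cdot\frac{|Z||u|^2}{r\Delta}.
\]
The first factor on the right is bounded by \eqref{eq:R}.
\end{proof}

\paragraph{Part (a).} Let $\Delta_t=f^*-f(m_t)\le2$, and let $\sigma$ be the first time that $\Delta_t\le\eps$. Concavity gives $G(m_t)\ge\Delta_t$. Take $t_0=\eps/(4d)$, so that $\PP(\mathcal A(t_0))\ge1-\eps$. For $t<\sigma$, put $I_t=\beta\int_0^t|u_s|^2/\Delta_s\,ds$. By \eqref{eq:ito},
\[
\log\Delta_t\le\log2-I_t+\frac{t}{2\eps}+\log\mathcal E_t,
\]
where $\mathcal E$ is the stochastic exponential of $-\int_0^{\cdot\wedge\sigma}\Delta_s^{-1}u_s\cdot dB_s$. With probability at least $1-\eps$, we have $\sup_t\mathcal E_t\le1/\eps$.

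Suppose both events occur and $\sigma>t_0$. Then $I_{t_0}\le5\log(1/\eps)$. Lemma~\ref{lem:rad} gives $\frac{d}{dt}\log|Z_t|\le(C/r)\dot I_t$ whenever $|Z_t|\ge R_2$. Hence
\[
|Z_t|\le R':=R_2\,\eps^{-C/r}\qquad(t\le t_0).
\]
By \eqref{eq:E2}, $|u_t|\ge c|\nabla f(m_t)|/R'^2\ge c\Delta_t/R'^2$. So $I_{t_0}\ge c\beta t_0\eps/R'^4$. For $\beta$ as in the theorem, this contradicts $I_{t_0}\le5\log(1/\eps)$. Here constants and powers of $1/r$ are absorbed because $\eps^{-1/r}\ge\max\{2,1/r\}$.

We conclude that $\PP(\sigma\le t_0)\ge1-2\eps$. The error in Lemma~\ref{lem:free} is at most $\eps$ for the stated $\beta$. The strong Markov property at $\sigma$ gives $\E f(m_T)\ge f^*-6\eps$. Replacing $\eps$ by $\eps/6$ only changes $C$.

\paragraph{Part (b).} Chaining along segments in $S$ gives $\Lambda:=\sup\rho/\inf\rho\le2^{\lceil2/r\rceil}\le\eps^{-3/r}$. Comparing with the uniform law on $S$ and applying Brascamp--Lieb gives $\Sigma_t\preceq(\Lambda/t)I$. So \eqref{eq:energy} applies, and \eqref{eq:ito} gives
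\[
\E f(X_\infty)\ge\E f(m_T)-\frac{d\Lambda^2}{2T}.
\]
Use (a) with accuracy $\eps/2$ and $T=d\Lambda^2/\eps$.

\paragraph{Part (c).} Keep $t_0$, and let $\sigma$ be the first time that $G(m_t)\le\eps$. By \eqref{eq:budget}, $\beta\int_0^1|u_t|^2dt\le3/\eps$ with probability at least $1-\eps$. Suppose this holds, $\mathcal A(t_0)$ occurs, and $\sigma>t_0$. Lemma~\ref{lem:rad} with $\Delta=\eps$ gives $|Z_t|\le R_2e^{C/(r\eps^2)}$ on $[0,t_0]$. Then \eqref{eq:E2} bounds $|u_t|$ below independently of $\beta$, which is impossible for large $\beta$. Lemma~\ref{lem:free} now gives
\[
\liminf_{\beta\to\infty}\E f(m_T)\ge\min\{f(x):x\in K,\ G(x)\le\eps\}-4\eps .
\]
Let $\eps\to0$ and use compactness of $K$. \qed

\section{Additional Materials for Section~\ref{sec:corner}}\label{app:corner}

In this appendix, constants may depend on $P$, the density and $g$, but not on $\beta$. Consider the flow
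\begin{equation}\label{eq:flow}
z'(s)=\Sigma(0,z(s))\,g,\qquad z(0)=Y_0 .
\end{equation}
Since $\Sigma$ is Lipschitz in $(t,y)$, Gr\"onwall's inequality applied to \eqref{eq:sde} with $\kappa\equiv\beta$ gives
\begin{equation}\label{eq:limit}
Y_{s/\beta}\to z(s)\quad\text{in probability as }\beta\to\infty,\text{ for each fixed }s .
\end{equation}
At a vertex $a$ of $P$, let $n_1,\dots,n_d$ be the unit outer normals and let $\xi_i=n_i\cdot(a-x)\ge0$. The normal cone at $a$ is $\{\sum_i\lambda_in_i:\lambda_i\ge0\}$. These cones cover $\R^d$ and have disjoint interiors. For $z=\sum_i\lambda_in_i$, the density of $\xi$ under $\mu_{0,z}$ is proportional to $e^{-\lambda\cdot\xi}w(\xi)$ on the positive orthant. Here $w$ is the data density times the indicator of the remaining constraints, which have the form $b_k\cdot\xi\le1$.

\subsection{Proof of Theorem~\ref{thm:poly}(a)}

\paragraph{Step 1: the flow selects a vertex.} The bounded function $g\cdot m(0,z(s))$ has derivative $|\Sigma g|^2$. This derivative is integrable and Lipschitz in $s$, so it tends to zero. Hence $\Var(g\cdot X)\to0$ under $\mu_{0,z(s)}$.

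Write $z(s)=\sum_i\lambda_in_i$ in a normal cone containing it. We claim that $\min_i\lambda_i\to\infty$. Otherwise there is a sequence $s\to\infty$ along which the vertex is fixed, $\lambda_i\to\infty$ for $i$ in a proper subset $\mathcal J$ of the indices, and the other $\lambda_i$ converge. Rescale $\xi_i$ by $\lambda_i$ for $i\in\mathcal J$ and apply dominated convergence. The law of $X$ converges to a law with positive density on the face $\{\xi_i=0,\ i\in\mathcal J\}$. This face contains an edge, so genericity makes the limiting variance positive, a contradiction.

By continuity, $z(s)$ eventually stays in the interior of the normal cone of a single vertex $a$, and $m(0,z(s))\to a$.

\paragraph{Step 2: the slacks decorrelate.} We show that, as $\min_k\lambda_k\to\infty$,
\begin{equation}\label{eq:decor}
\lambda_i^2\Cov(\xi_i,\xi_j)\to\mathbf 1\{i=j\},
\end{equation}
with no restriction on the ratios of the $\lambda_k$. The law of $\xi$ is at most a constant times the product of exponential laws with rates $\lambda_k$. The case $i=j$ follows by dominated convergence.

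For $j\ne i$, let $\xi'=(\xi'_l)_{l\ne i}$ be independent exponential variables with rates $\lambda_l$. Then
\[
\phi(s):=\E[\xi_j\mid\xi_i=s]=\frac{\E[\xi'_j\,w(s,\xi')]}{\E[w(s,\xi')]}.
\]
Choose $s_0>0$ with $|b_{ki}|s_0\le1/2$ for all $k$. For $s\in[0,s_0]$, the denominator is eventually bounded below, and
\[
|w(s,\xi')-w(0,\xi')|\le Cs+C\sum_k\mathbf 1\Big\{\Big|\sum_{l\ne i}b_{kl}\xi'_l-1\Big|\le|b_{ki}|s\Big\}.
\]
The $k$th event forces $b_{kl}\xi'_l\ge1/(2d)$ for some $l$. On this range, the density of $b_{kl}\xi'_l$ is uniformly $o(1)$. Conditioning on the other coordinates shows that the event has probability $o(1)s$.

Now $\E\xi'_j=o(1)$, and $\xi'_j$ is bounded wherever $w\ne0$. Between $0$ and $s$, the numerator of $\phi$ therefore changes by $o(1)s$ and the denominator by $O(s)$. As $\phi(0)=o(1)$, we get $|\phi(s)-\phi(0)|\le o(1)s$ uniformly on $[0,s_0]$. Finally, $\phi$ is bounded and $\PP(\xi_i>s_0)\le Ce^{-\lambda_is_0}$. Thus
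\[
|\Cov(\xi_i,\xi_j)|\le\|\xi_i\|_{L^2}\|\phi(\xi_i)-\phi(0)\|_{L^2}=o(\lambda_i^{-2}).
\]

\paragraph{Step 3: the vertex is optimal.} Write $g=\sum_jg_jn_j$. If $a$ is not optimal, then $g_i<0$ for some $i$. By \eqref{eq:decor},
\[
n_i\cdot z'=\sum_jg_j\Cov(\xi_i,\xi_j)=\frac{g_i+o(1)}{\lambda_i^2}<0
\]
for large $s$. But the absence of acute angles gives $n_i\cdot z=\sum_j\lambda_j\,n_i\cdot n_j\ge\lambda_i\to\infty$, a contradiction. So $g\cdot m(0,z(s))\to f^*$. Apply \eqref{eq:limit} and Lemma~\ref{lem:ratchet} at time $s/\beta$, and then let $s\to\infty$. This gives $f(X_\infty)\to f^*$. The maximizer is unique by genericity. \qed

\subsection{Trapping Cones}

Translating the data by $a$ changes $Y_t$ to $Y_t+ta$, so we may place the vertex at the origin. Multiplying the density by $e^{y_0\cdot x}$ is equivalent to starting at $Y_0=y_0$. We therefore take $\mu$ uniform and allow any deterministic $Y_0$.

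Define edge vectors $e_j$ by $n_i\cdot e_j=-\mathbf 1\{i=j\}$, so that $x=\sum_i\xi_ie_i$. Let $\mathcal O$ be the interior of the normal cone. For $y\in\mathcal O$, put
\[
V(y)=\sum_i\frac{e_i\cdot g}{(e_i\cdot y)^2}\,e_i .
\]
This is the covariance of the density proportional to $e^{y\cdot x}$ on the tangent cone, applied to $g$.

For a unit vector $\omega$ and $\theta>0$, let $\Gamma=\{y:|y_\perp|\le\theta\,\omega\cdot y\}$, where $y_\perp$ is now the component orthogonal to $\omega$. We call $\Gamma$ a \emph{trapping cone} if $\Gamma\setminus\{0\}\subset\mathcal O$ and
\begin{equation}\label{eq:trap}
\omega\cdot V>0\ \text{ on }\Gamma\setminus\{0\},\qquad
\frac{y_\perp}{|y_\perp|}\cdot V(y)<\theta\,\omega\cdot V(y)\ \text{ on }\partial\Gamma\setminus\{0\}.
\end{equation}

\begin{lemma}[Noise Does Not Release the Trap]\label{lem:trap}
For a trapping cone $\Gamma$, there is $U<\infty$, locally uniform in $g$, with the following property. If the flow \eqref{eq:flow} satisfies $z(s_0)\in\operatorname{int}\Gamma$ and $\omega\cdot z(s_0)>U$ for some $s_0>0$, then $X_\infty\to0$ in probability. The conclusion also holds when the sampler uses the uniform law on $P+r_\beta\Ball$ with $r_\beta\le1/\beta$.
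\end{lemma}

\begin{proof}
We allow $r_\beta\in[0,1/\beta]$ throughout. The covariances converge locally uniformly as $r_\beta\to0$, so \eqref{eq:limit} still holds. Consider the conditions
\begin{equation}\label{eq:regime}
z\in\Gamma,\qquad U\le|z|\le\beta/U,\qquad|y-z|\le|z|/U,\qquad t\le|z|^2/U .
\end{equation}
Under $\mu_{t,y}$, the variable $|z|X$ has density proportional to $\exp(y\cdot x/|z|-t|x|^2/(2|z|^2))$ on $|z|P+|z|r_\beta\Ball$. Take any sequence satisfying \eqref{eq:regime} with $U\to\infty$ and $\hat z$ convergent. These laws have uniformly exponential tails, because $\Gamma\setminus\{0\}\subset\mathcal O$. They converge, with all moments, to the exponential law on the tangent cone. Consequently, uniformly under \eqref{eq:regime} as $U\to\infty$,
\[
|z|\,|m(t,y)|\le C,\qquad|z|^2\big(\Sigma(t,y)g+m(t,y)/\beta\big)-V(\hat z)\to0 .
\]
Fix $U$ so large that $|z|^2(\Sigma g+m/\beta)$ satisfies both inequalities in \eqref{eq:trap} at $z$ with a uniform margin. The same $U$ works for nearby $g$.

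Let $\tilde Y=Y-B$, whose velocity is $m_t+\beta\Sigma_tg$, and let $t_1=s_0/\beta$. By \eqref{eq:limit}, with probability tending to one, $\tilde Y_{t_1}$ lies in a small fixed neighborhood of $z(s_0)$, and \eqref{eq:regime} holds strictly for $(z,y)=(\tilde Y_{t_1},Y_{t_1})$. As long as \eqref{eq:regime} holds, $(\omega\cdot\tilde Y_t)^3$ increases at a rate between $c\beta$ and $C\beta$. Thus $|\tilde Y_t|>U$ and
\[
c(\beta t)^{1/3}\le|\tilde Y_t|\le C(\beta t)^{1/3}.
\]
The path cannot reach $\partial\Gamma$, where its velocity points strictly inward. For $t\le T:=\beta^{3/2}$, the remaining ratios in \eqref{eq:regime} satisfy
\[
\frac{|\tilde Y_t|}{\beta}+\frac{t}{|\tilde Y_t|^2}\le C\beta^{-1/6},\qquad
\frac{|B_t|}{|\tilde Y_t|}\le C\beta^{-1/3}\sup_{0<s\le T}\frac{|B_s|}{s^{1/3}} .
\]
By Brownian scaling, the last bound has the law of $C\beta^{-1/12}\sup_{0<s\le1}s^{-1/3}|B_s|$, and this supremum is almost surely finite. So \eqref{eq:regime} persists until $T$ with probability tending to one. Hence $m_T\to0$.

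After time $T$, Brascamp--Lieb and \eqref{eq:ito} give
\[
\E|X_\infty-m_T|\le\beta|g|/T+\sqrt{d/T}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}(b)}

Choose a vertex with $n_1\cdot n_2<0$, and let $\chi(y)=\min_in_i\cdot y$. This function is negative at $n_2$. It is positive at the point of least norm in the convex hull of the $n_i$. Hence it takes both signs in $\mathcal O$. Moving along a segment in $\mathcal O$ and normalizing, we find unit vectors $\omega$, in a fixed compact subset of $\mathcal O$, with $\chi(\omega)$ negative and arbitrarily close to zero.

Write $\omega=\sum_i\lambda_in_i$ and set $g=\sum_i\lambda_i^2(n_i\cdot\omega)\,n_i$. One coefficient is negative, so the vertex is suboptimal. Direct computation gives
\[
V(\omega)=-\sum_i(n_i\cdot\omega)e_i=\omega,\qquad
\nabla V(\omega)=-2\sum_i\frac{n_i\cdot\omega}{\lambda_i}\,e_ie_i^\top .
\]
Fix $\omega$ with $\chi(\omega)$ so close to zero that $\nabla V(\omega)\preceq I/2$. For unit vectors $v\perp\omega$,
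\[
v\cdot V(\omega+\theta v)\le\theta/2+O(\theta^2),\qquad\omega\cdot V(\omega+\theta v)=1+O(\theta).
\]
By homogeneity, \eqref{eq:trap} holds for small $\theta$. Both \eqref{eq:trap} and suboptimality persist for nearby $g$. Apply Lemma~\ref{lem:trap} with $Y_0=y_0=2U\omega$ and small $s_0$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}(c)}

The constants in this proof are universal. The pair $(A,Q)=(X_1,X_2/\eta)$ is uniform on the fixed triangle $|Q|\le A\le1$, and $f=Q-\gamma A$. Write $z=(-a,b/\eta)$, so that the tilt is $e^{-aA+bQ}$. The flow \eqref{eq:flow} starts at $a=b=0$ and reads
\[
a'=\gamma\Var(A)-\Cov(A,Q),\qquad b'=\eta^2\Cov(Q,Q-\gamma A).
\]
Consider the region $a\ge0$, $|b|\le\nu(1+a)$, where $\nu\le1/2$. There, the law of $(1+a)(A,Q)$ has uniformly exponential tails, and its density is uniformly bounded below on the fixed triangle. So $\Var(A)\ge c(1+a)^{-2}$, and moments of $(A,Q)$ of order $k\le3$ are at most $C(1+a)^{-k}$.

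By symmetry, $\Cov(A,Q)$ vanishes at $b=0$. Its derivative in $b$ is a third cumulant, so $|\Cov(A,Q)|\le C\nu(1+a)^{-2}$. Choose $\nu$ to be a small constant times $\gamma$. If $\eta/\gamma$ is small enough, then throughout the region,
\[
a'\ge c\gamma(1+a)^{-2},\qquad|b'|\le C\eta^2(1+a)^{-2}\le\tfrac{\nu}{2}\,a' .
\]
The flow therefore stays in $\{|b|\le\nu a/2\}$, and $a\to\infty$. Multiply these inequalities by $(1+a)^2$ and let $a\to\infty$ along rays. This shows that $\{|b|\le\nu a\}$ is a trapping cone, with $\omega=(-1,0)$ and $\theta=\nu/\eta$. Lemma~\ref{lem:trap} gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:atoms}}

Let $p_0,p_-,p_+$ be the posterior masses at time $t$, and let $Q_t=p_+/p_-$, so that $Q_0=\sqrt p$. Let $\sigma$ be the first time that $Q_t=1/16$ or $p_0=1/2$. Put $w=x^+-x^-=(2,2)$. The values of $w\cdot x$ at $x^0,x^-,x^+$ are $0,2,10$. It\^o's formula gives
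\[
\frac{dQ_t}{Q_t}=w\cdot(dY_t-x^-dt)=\big(-2p_0+8p_++\kappa_t\Cov(w\cdot X,f(X))\big)dt+w\cdot dB_t .
\]
Before $\sigma$, we have $p_+\le1/32$, so $-2p_0+8p_+<0$. Also,
\[
\Cov(w\cdot X,f(X))=-2p_0p_-+10p_0p_++16p_-p_+\le p_-(-1+16Q_t)\le0 .
\]
Thus $Q_{t\wedge\sigma}$ is a nonnegative supermartingale. It reaches $1/16$ with probability at most $16\sqrt p$.

By \eqref{eq:ito}, $-f(m_t)=p_--p_+$ is a supermartingale. It starts below $\sqrt p$ and is nonnegative up to $\sigma$. If $p_0=1/2$ at $\sigma$, its value there is $\frac{1-Q_\sigma}{2(1+Q_\sigma)}>\frac13$. This has probability at most $3\sqrt p$. Hence $\PP(\sigma<\infty)\le19\sqrt p$. On $\{\sigma=\infty\}$, we have $f(m_t)\le0$ for all $t$. \qed

\end{document}
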